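\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\sat}{\mathrm{2SAT}}
\newcommand{\dstcon}{\mathrm{DSTCON}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\AC}{\mathrm{AC}^0}

\begin{document}
\sloppy

\begin{center}
{\Large\bf Lower Bounds for Restricted Short Reductions from 2SAT\\[1mm]
and the Linear Space Hypothesis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

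\begin{abstract}
Yamakami's linear space hypothesis (LSH) states that 2SAT with $n$ variables, each occurring at most three times, has no polynomial-time algorithm using $n^{1-\Omega(1)}$ space. He reduces formulas with at most $k$ occurrences per variable to such instances of size $O(kn)$, and he asks whether a ``short'' reduction, one of size $O(n)$, exists for all of 2SAT. We show that four kinds of reductions cannot save any polynomial factor.

Let $k=n^{\kappa}$ and $0<\varepsilon\le\kappa\le1$. Assuming LSH, no polynomial-time reduction using $O(n^{\sigma})$ space with $\sigma<\varepsilon/30$ gets down to $O(n^{1+\kappa-\varepsilon})$ clauses if (i) it outputs only resolution consequences of its input, or (ii) it is monotone, or (iii) it adaptively queries subformulas under assumptions and stays correct when the oracle restores omitted clauses. Such reductions exist for every $\sigma>0$ exactly when 2SAT itself is solvable in polynomial time and $O(n^{\sigma})$ space for every $\sigma>0$. For many-one reductions in nonuniform $\AC$, we prove the same size bound unconditionally. The question for unrestricted short reductions remains open.

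\medskip\noindent
{\bf keywords}: 2SAT, linear space hypothesis, short reduction, sparsification, directed connectivity, instance compression
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and Overview of Results}

\subsection{Variables versus Clauses in Parameterized 2SAT}

Let $\sat_k$ be the satisfiability problem for 2CNF formulas in which every variable occurs at most $k$ times. The \emph{linear space hypothesis} (LSH) of Yamakami \cite{Yam} says that, for every $\eta<1$, no polynomial-time algorithm solves $\sat_3$ on $n$ variables in space $n^{\eta}\,polylog(n)$. Let $\delta_3$ be the infimum of the exponents $\eta$ for which such an algorithm exists. Then LSH is the statement $\delta_3=1$. The algorithm of Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98} for directed $s$-$t$ connectivity ($\dstcon$) gives the space bound $n/2^{\Omega(\sqrt{\log n})}$.

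Lower bounds are transferred from LSH by \emph{short reductions}, which increase the size parameter by at most a constant factor. Yamakami considers log-space many-one and Turing versions, as well as Turing reductions that may use space $n^{\sigma}$ for arbitrarily small $\sigma>0$ (short SLRF-T-reductions). For constant $k$, he gives a short reduction from $\sat_k$ to $\sat_3$ by replacing each variable with a cycle of copies \cite[Proposition 4.1 and Lemma 4.2]{Yam}. The resulting formula has size $O(kn)$, which is quadratic for general 2SAT. His sixth open problem \cite[Section 7]{Yam} asks whether this loss can be avoided. With $m_{vbl}$ and $m_{cls}$ denoting the numbers of variables and clauses, the question is:
\begin{quote}
Is there a short reduction from $(\sat,m_{vbl})$ to $(\sat,m_{cls})$, or to $(\sat_3,m_{vbl})$?
\end{quote}

The usual lower-bound arguments do not answer this question. A reduction has to preserve only one bit, so counting formulas is of no direct use. Since 2SAT is in P, the theory of polynomial-time kernels does not apply. Moreover, a short reduction exists trivially if $\mathrm{L}=\mathrm{NL}$. A lower bound therefore needs a hypothesis or a weaker model of computation. We give results of both types.

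\subsection{Three Kinds of Sparsifying Reductions}

For $\kappa\in(0,1]$, let $\sat_{n^{\kappa}}$ be 2SAT restricted to formulas on $n$ variables in which each variable occurs in at most $n^{\kappa}$ clauses. Such a formula has at most $n^{1+\kappa}$ clauses. Any reduction defined on all of 2SAT is also a reduction from $\sat_{n^{\kappa}}$.

\begin{definition}\label{def:kinds}
The following reductions are deterministic and run in polynomial time. On an input $\phi$ with $n$ variables, they use work space at most $S(n)$. Their write-once output and query tapes are not counted. We call $M(n)$ the \emph{size} of the reduction.
\begin{enumerate}
\item A \emph{deductive reduction} outputs an equisatisfiable 2CNF formula with at most $M(n)$ clauses, each of which belongs to $\phi$ or is derivable from $\phi$ by resolution (without weakening). The derivations need not be supplied.

\item A \emph{monotone reduction} outputs an equisatisfiable 2CNF formula $f(\phi)$, on arbitrary variables, with at most $M(n)$ clauses. Whenever $\phi\subseteq\phi'$ are inputs with the same variables, $f(\phi)\subseteq f(\phi')$.

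\item A \emph{conservative reduction} is an oracle machine that makes adaptive queries $(\psi,\alpha)$. Here $\psi\subseteq\phi$ has at most $M(n)$ clauses. The \emph{assumption} $\alpha$ consists of any number of unit clauses and at most $S(n)$ two-literal clauses on the variables of $\phi$. For each query, the oracle chooses some $\psi'$ with $\psi\subseteq\psi'\subseteq\phi$ and tells whether $\psi'\wedge\alpha$ is satisfiable. The machine must respect its bounds and decide $\phi$ correctly, whatever the oracle chooses.
\end{enumerate}
\end{definition}

Deductive reductions include clause deletion, unit propagation, variable elimination, and the addition of shortcuts to the implication graph. Monotone reductions may introduce new variables freely. Their monotonicity is a property of the function, and the machine computing it is unrestricted.

Conservative reductions omit clauses only to keep their queries short. They cover every ordinary Turing reduction whose queries are subformulas of $\phi$, since such a reduction can be made to reject at the first answer ``unsatisfiable.'' They also cover branching, in which $\psi\wedge\alpha$ is equisatisfiable with $\phi\wedge\alpha$. In all three cases, it is irrelevant whether the small formula is afterwards rewritten, for example as an instance of $\sat_3$.

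\subsection{Main Results}

Our main theorem turns any polynomial saving into an algorithm that needs no oracle.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le\kappa\le1$, let $C=\lceil 29/\varepsilon\rceil$, and let $S(n)\ge\log n$ be nondecreasing. Suppose that $\sat_{n^{\kappa}}$ has a deductive, monotone, or conservative reduction of size $O(n^{1+\kappa-\varepsilon})$ and space $S(n)$. Then $\dstcon$ on arbitrary $N$-vertex digraphs is solvable in polynomial time and space
\[
O\bigl(S((2N)^{C})\log N\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $0<\varepsilon\le\kappa\le1$. Consider reductions from $\sat_{n^{\kappa}}$ of size $O(n^{1+\kappa-\varepsilon})$ and of any one of the three kinds in Definition \ref{def:kinds}.
\begin{enumerate}
\item If LSH is true, then no such reduction uses space $O(n^{\sigma})$ with $\sigma<\varepsilon/30$.
\item Such reductions exist in space $O(n^{\sigma})$ for every $\sigma>0$ iff $\delta_3=0$.
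\item Such a reduction exists in polylogarithmic space iff $\mathrm{NL}\subseteq\mathrm{SC}$. If one exists in logarithmic space, then $\mathrm{NL}\subseteq\mathrm{SC}^2$.
\end{enumerate}
\end{corollary}

The exponent $1+\kappa$ is optimal, because the identity attains it. For $k=n^{\kappa}$ and these kinds of reductions, LSH thus prevents the factor $k$ in Yamakami's reduction from being improved to $k^{1-\Omega(1)}$ in space $n^{o(1)}$.

Taking $\kappa=\varepsilon=1$ answers his question negatively for the three kinds, under his own hypothesis. Part (2) identifies the exact assumption needed in the SLRF setting: short reductions of these kinds exist only if 2SAT can already be solved within the same resources.

Our second theorem needs no hypothesis and no structural condition on the output. Its circuits read the characteristic vector of a set of clauses.

\begin{theorem}\label{thm:ac0}
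Let $0<\varepsilon\le\kappa\le1$. Let $\{f_n\}$ be a nonuniform family of constant-depth, polynomial-size, multi-output circuits over AND, OR, and NOT. Suppose that, for the $n$-variable instances $\phi$ of $\sat_{n^{\kappa}}$, the value $f_n(\phi)$ determines whether $\phi$ is satisfiable. Then, for all large $n$, $f_n$ takes at least $2^{n^{1+\kappa-\varepsilon}}$ different values on these instances.
\end{theorem}

Suppose that the outputs are formulas, written either as characteristic vectors over polynomially many variables or as lists with $O(\log n)$ bits per clause. There are $2^{O(m\log n)}$ such outputs with at most $m$ clauses. Hence every $\AC$ many-one reduction from 2SAT to 2SAT must produce $n^{2-o(1)}$ clauses on some $n$-variable input.

Both theorems use one gadget, which we call a \emph{lock}. A lock contains a large table of edges, and only one of them, its \emph{key}, affects whether the lock can be crossed. The position of the key is a prescribed linear function of a hidden vector $x$. For Theorem \ref{thm:main}, $x$ is the reachability matrix of a much smaller graph. A reduction that shrinks the lock reveals a short list containing the key, so a slightly shorter hash value suffices to identify the key. Repeating this small saving along a tree compresses all of $x$. We can then compute reachability one edge at a time while storing only compressed matrices.

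\subsection{Earlier Work and the Sources of Our Techniques}

Yamakami's question parallels the sparsification lemma of Impagliazzo, Paturi, and Zane \cite{IPZ01}. His later papers \cite{Yam18,Yam22} give further characterizations of LSH and further problems equivalent to $\sat_3$ under short reductions. We know of no earlier lower bound addressing the question above.

The closest result in form is that of Dell and van Melkebeek \cite{DvM14}. For $d\ge3$, they show that $d$SAT cannot be compressed in polynomial time to $O(n^{d-\varepsilon})$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. For 2CNF formulas, Przybocki, Subercaseaux, and Heule \cite{PSH26} prove an $\Omega(n^2/\log n)$ bound for re-encoding by bounded variable addition. Their counting argument uses the fact that the original formula can be recovered from the new one. Compression by constant-depth circuits is studied in \cite{DI06,CS12} for parity and in \cite{BT18} for parameterized problems.

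Several ingredients of our proofs come from earlier work.
\begin{itemize}
\item Hiding the relevant edge of a dense table is familiar from streaming lower bounds for reachability, such as \cite{CKP21}. There the hiding is information-theoretic. Our reductions can reread their input, so the hiding has to be computational.
\item The plan of keeping a compressed reachability matrix and rebuilding it in stages, within a win-win argument, is due to Doron, Pyne, Tell, and Williams \cite{DPTW25}. They obtain compression from the failure of a pseudorandom generator.
\item Deriving algorithms from short lists of linear hash values is close to work on membership comparable sets \cite{Siv99} and on sparse NL-hard sets \cite{CS00}.
\item Our tree of hashes follows Merkle \cite{Mer89} and Damg{\aa}rd \cite{Dam89}. Korten \cite{Kor21} also uses a tree to amplify a small amount of compression.
\item We certify zeros of $x$ by counting its ones, as in \cite{Imm88,Sze88}. Theorem \ref{thm:ac0} uses H{\aa}stad's switching lemma \cite{Has86}.
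\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic Notions and Conventions}

We write $[n]=\{1,\ldots,n\}$ and take logarithms to base 2. A formula is a set of clauses with at most two literals each. The empty clause and the empty formula are allowed. Except in Theorem \ref{thm:ac0}, an input formula is a list of distinct clauses on variables numbered $1,\ldots,n$. The class $\mathrm{SC}$ consists of the problems solvable in polynomial time and polylogarithmic space simultaneously, and $\mathrm{SC}^2$ is its restriction to space $O(\log^2 n)$.

In a digraph, $u\leadsto v$ means that there is a path, possibly empty, from $u$ to $v$. The degree of a vertex is its indegree plus its outdegree. Let $G$ be a digraph with at most $n$ vertices, and let $s\ne t$ be two of them. Add isolated vertices until there are exactly $n$, and regard the vertices as variables. The formula $\Phi_n(G,s,t)$ consists of
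\begin{itemize}
\item the unit clauses $s$ and $\overline{t}$,
\item the clause $\overline{u}\vee v$ for each edge $(u,v)$, and
\item the \emph{padding clause} $\overline{v}$ for each isolated vertex $v\notin\{s,t\}$.
\end{itemize}
It is unsatisfiable iff $s\leadsto t$. Conversely, 2SAT on $n$ variables reduces in logarithmic space to $O(n)$ instances of $\dstcon$ on $2n$ vertices \cite{APT79}.

A $c\times a$ Toeplitz matrix over $\F$ is specified by $a+c-1$ bits. We use the following standard fact.

\begin{lemma}\label{lem:hash}
If $z\neq z'$ are in $\F^a$ and $g$ is a uniformly random $c\times a$ Toeplitz matrix, then $\Pr[gz=gz']=2^{-c}$.
\end{lemma}

Large intermediate objects are never stored. Their symbols are recomputed on demand. When such subroutines are nested to constant depth, the time remains polynomial and their space bounds add, up to logarithmic terms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
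\section{Locks with Hidden Keys}\label{sec:locks}

Throughout Sections \ref{sec:locks}--\ref{sec:lists}, $(H,s,t)$ is an instance of $\dstcon$ with $s\ne t$. The graph $H$ has vertex set $[N]$, no loops, and edges $e_1,\ldots,e_m$. By padding, we assume that $N=2^{\nu}$ is a sufficiently large power of two. Put $K=N^2$, and identify pairs of vertices with positions in $[K]$.

Let $H_\ell$ be the graph on $[N]$ with edges $e_1,\ldots,e_\ell$, and let $x^{(\ell)}\in\F^K$ be its reachability matrix. In this section, we fix $\ell$, write $x=x^{(\ell)}$, and let $W$ be the number of ones in $x$. Our graphs will be constructible in logarithmic space from $H$, $\ell$, $W$, and some given matrices and tables. \emph{Constructing them does not require $x$.}

\subsection{Gadgets for Linear Equations}

A \emph{gadget} is a digraph with two distinct terminals: an \emph{entry} with no incoming edge and an \emph{exit} with no outgoing edge. It is \emph{open} if the entry reaches the exit, and \emph{closed} otherwise. A single edge is an open gadget.

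Given a directed multigraph, called the \emph{skeleton}, we may replace each edge $(u,v)$ by a fresh copy of a gadget with entry $u$ and exit $v$. The \emph{open skeleton} retains the edges whose gadgets are open.

We call a graph \emph{transparent} if reachability between any two of its vertices is decidable in polynomial time and $O(\log N)$ space, given access to $x$ and to the data defining the graph.

\begin{lemma}\label{lem:subst}
If the substituted gadgets and the open skeleton are transparent, then so is the resulting graph. Two skeleton vertices are joined by a path in the resulting graph iff they are joined by one in the open skeleton.
\end{lemma}

\begin{proof}
A path enters the interior of a gadget only from its entry, and it leaves only through its exit. So either the path stays within one gadget, or it has three parts, each possibly empty: a piece inside a gadget that ends at its exit, a sequence of complete crossings of gadgets, and a piece inside a gadget that starts at its entry. The first and last gadgets are determined by the endpoints. Each of these conditions can be tested by assumption.
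\end{proof}

\begin{lemma}\label{lem:checker}
Let $b=O(\log N)$. For every $A\in\F^{b\times K}$ and $i\in\F^b$, there is a transparent gadget that is open iff $Ax=i$. It has $O(bN^7)$ vertices and degree at most $2N$, and its terminals have degree at most $3$.
\end{lemma}

\begin{proof}
For a position $p=(u,v)$, the gadget $\Pos_p$ consists of a copy of $H_\ell$, an edge from the entry to $u$, and an edge from $v$ to the exit. It is open iff $x_p=1$. It is transparent because $x$ is the reachability matrix of $H_\ell$.

The skeleton of $\Neg_p$ has vertices $(q,c)$ for $0\le q\le K$ and $0\le c\le W$. It has plain edges $(q-1,c)\to(q,c)$. For $q\ne p$, it also has edges $(q-1,c-1)\to(q,c)$, which are replaced by $\Pos_q$. The entry is $(0,0)$ and the exit is $(K,W)$. In the open skeleton, $(q,c)\leadsto(q',c')$ iff $q\le q'$ and
\[
0\le c'-c\le\bigl|\{r: q<r\le q',\ r\neq p,\ x_r=1\}\bigr|.
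\]
Thus $\Neg_p$ is transparent. It is open iff $x$ has $W$ ones outside position $p$, that is, iff $x_p=0$. It has $O(K^2N)=O(N^5)$ vertices.

For $\lambda\in\F^K$ and $\beta\in\F$, the skeleton of $\Par_{\lambda,\beta}$ has vertices $(q,y)$ for $0\le q\le K$ and $y\in\F$. From $(q-1,y)$, an edge replaced by $\Neg_q$ leads to $(q,y)$, and an edge replaced by $\Pos_q$ leads to $(q,y+\lambda_q)$. The entry is $(0,0)$ and the exit is $(K,\beta)$. In the open skeleton, the only edge out of $(q-1,y)$ leads to $(q,y+\lambda_qx_q)$. Hence this gadget is transparent, and it is open iff $\lambda\cdot x=\beta$. It has $O(N^7)$ vertices.

Finally, connect in series the $b$ parity gadgets for the equations of $Ax=i$. Vertices in copies of $H_\ell$ have degree at most $2N$. All other vertices have degree at most $6$, and the two terminals have degree at most $3$.
\end{proof}

We call this gadget the \emph{checker} for $Ax=i$.

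\subsection{The Lock}

Let $0\le b'\le b$ and $a=b+b'$. For $z=(z',z'')\in\F^b\times\F^{b'}=\F^a$, define
\[
\row(z)=z',\qquad \col(z)=z'+(z'',0^{b-b'}).
\]
Both maps are linear, and together they determine $z$. Each value of either map has exactly $2^{b'}$ preimages.

For $\Lambda\in\F^{a\times K}$ and a \emph{table} $T\subseteq\F^a$, the gadget $\Lock(\Lambda,T)$ has the following parts.
\begin{enumerate}
\item A complete binary tree of depth $b$ is directed away from the entry. For each $i\in\F^b$, the checker for $\row(\Lambda x)=i$ leads from leaf $i$ to a \emph{row vertex} $r_i$.
\item A complete binary tree of depth $b$ is directed toward the exit. For each $j\in\F^b$, the checker for $\col(\Lambda x)=j$ leads from a \emph{column vertex} $c_j$ to leaf $j$.
\item For each $z\in T$, there is a \emph{table edge} from $r_{\row(z)}$ to $c_{\col(z)}$.
\end{enumerate}
We identify table edges with elements of $T$, and we call $\Lambda x$ the \emph{key}.

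\begin{lemma}\label{lem:lock}
Let $b=O(\log N)$. The gadget $\Lock(\Lambda,T)$ is transparent, and it is open iff $\Lambda x\in T$. It has $O(2^bN^7\log N)$ vertices and degree at most $2^{b'}+2N$.
\end{lemma}

\begin{proof}
Exactly one row checker and one column checker are open, namely those for $\row(\Lambda x)$ and $\col(\Lambda x)$. The only possible table edge between them is $\Lambda x$. The open skeleton consists of the two trees, these two checker edges, and the table edges, so it is transparent. Now apply Lemmas \ref{lem:subst} and \ref{lem:checker}.
\end{proof}

\subsection{The Choice of Parameters}

With $\varepsilon$, $\kappa$, and $C$ as in Theorem \ref{thm:main}, set
\[
n=N^C,\qquad b=(C-12)\nu,\qquad b'=(\lfloor\kappa C\rfloor-12)\nu,\qquad \tau=C+\lfloor\kappa C\rfloor-24 .
\]
Since $\kappa C\ge\varepsilon C\ge29$, we have $0\le b'\le b$ and $a=\tau\nu$. Put $M=n^{1+\kappa-\varepsilon}$. From $\tau>(1+\kappa)C-25$, we obtain
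\begin{equation}\label{eq:gap}
KM\le N^{(1+\kappa)C-27}\le 2^{a-\nu}/N .
\end{equation}

We will use graphs consisting of at most $N^4$ locks and at most $N$ further vertices, of degree at most $2^{b'}+4N$. For large $N$, such a graph has $O(2^bN^{11}\log N)\le n$ vertices. Also $2^{b'}+4N+1\le n^{\kappa}$, because $2^{b'}\le n^{\kappa}/N^{12}$ and $n^{\kappa}\ge N^{29}$. Its formula $\Phi_n$ is therefore an instance of $\sat_{n^{\kappa}}$ with exactly $n$ variables. Deleting table edges creates no isolated vertex, so it leaves the variables and the padding clauses unchanged.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From Short Lists to Small Space}\label{sec:compress}

The next definition describes what we will extract from a reduction.

\begin{definition}\label{def:list}
A \emph{list procedure} is a pair of algorithms, the \emph{finder} and the \emph{tester}, that run in polynomial time and space $O(S(n)\log N)$. Both have read-only access to $H,s,t,\ell,W$ and to matrices $\Lambda_1,\ldots,\Lambda_D\in\F^{a\times K}$, where $1\le D\le K$.
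\begin{enumerate}
\item The finder also has access to $x=x^{(\ell)}$. It either decides correctly whether $s\leadsto t$ in $H$, or it outputs a \emph{hint} of $O(S(n))$ bits.
\item The tester has no access to $x$. Given the hint, it decides membership in sets $L_1,\ldots,L_D\subseteq\F^a$ such that $\Lambda_dx\in L_d$ and $|L_d|=O(M)$ for every $d\in[D]$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:compress}
If a list procedure exists, then one can decide whether $s\leadsto t$ in $H$ in polynomial time and space $O(S(n)\log N)$.
\end{proposition}

The proof rests on the following compression lemma.

\begin{lemma}\label{lem:describe}
Suppose that a list procedure exists. There are two algorithms, running in polynomial time and space $O(S(n)\log N)$, with the following behavior. The first, given $H,s,t,\ell$ and access to $x=x^{(\ell)}$, either decides whether $s\leadsto t$ in $H$ or outputs a \emph{description} of $O(S(n)\log N)$ bits. The second computes any requested bit of $x$ from $H,s,t,\ell$ and the description alone.
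\end{lemma}

\begin{proof}
We view an element of $\F^a$ as a \emph{symbol} made of $\tau$ \emph{digits}, each of $\nu$ bits. Take a complete binary tree whose leaves are the positions in $[K]$. Its height is $2\nu$. We assign a symbol $Y_w$ to each node $w$.

For a leaf $p$, let $Y_p=(x_p,0,\ldots,0)$. For a node $w$ of height $h\geq1$ with children $w_0$ and $w_1$, let
\begin{equation}\label{eq:chain}
Y_{w,0}=Y_{w_0},\qquad
Y_{w,r}=\bigl(g_{h,r}Y_{w,r-1},\ \text{the $r$th digit of }Y_{w_1}\bigr)\quad(r\in[\tau]),\qquad
Y_w=Y_{w,\tau}.
\end{equation}
Here $g_{h,r}$ is an $(a-\nu)\times a$ Toeplitz matrix shared by all nodes of height $h$. We choose these matrices in \emph{rounds} $(h,r)$, in lexicographic order. There are $2\nu\tau=O(\log N)$ rounds.

\smallskip\noindent\emph{One round.}
First compute $W$ from $x$. At the start of round $(h,r)$, for each node $w$ of height $h$, we have $Y_{w,r-1}=\Lambda_wx$ for a matrix $\Lambda_w$ that depends only on the Toeplitz matrices already chosen.

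The $p$th column of $\Lambda_w$ is obtained by evaluating (\ref{eq:chain}) with the $p$th unit vector in place of $x$. All subtrees avoiding $p$ then have value zero, so one walk upward from $p$ computes this column in $O(\log N)$ additional space. With access to $x$, we can also compute $Y_{w,r-1}$ by adding columns.

Run the finder on the matrices $\Lambda_w$. If it decides the instance, stop. Otherwise, store its hint, which defines a list $L_w\ni Y_{w,r-1}$ for each $w$. Call a Toeplitz matrix $g$ \emph{good} if, for every node $w$ of height $h$,
\begin{equation}\label{eq:good}
Y_{w,r-1}\text{ is the only }z\in L_w\text{ with }gz=gY_{w,r-1}.
\end{equation}
By Lemma \ref{lem:hash} and (\ref{eq:gap}), a random $g$ fails to be good with probability at most
\[
2^{-(a-\nu)}\sum_w|L_w|=O(1/N)<1 .
\]
There are only polynomially many choices of $g$, $w$, and $z$. We can therefore find a good matrix by exhaustive search, using the tester and our access to $x$. Store it as $g_{h,r}$.

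\smallskip\noindent\emph{The description.}
It consists of $W$, the symbol at the root, and the hint and Toeplitz matrix of every round. Its length is $O((S(n)+\log N)\log N)=O(S(n)\log N)$.

\smallskip\noindent\emph{Decoding.}
To find $x_p$, walk from the root to leaf $p$. Suppose that we know $Y_{w,r}$, where $r\ge1$. Its last digit is the $r$th digit of $Y_{w_1}$, and its other digits form $g_{h,r}Y_{w,r-1}$. By (\ref{eq:good}), we recover $Y_{w,r-1}$ by searching $L_w$ with the tester. The matrices needed by the tester are computed from the stored Toeplitz matrices, without $x$.

After $\tau$ such steps, we know both $Y_{w_0}$ and $Y_{w_1}$, and we keep the one on the way to $p$. The walk holds $O(1)$ symbols at a time and makes polynomially many calls to the tester. These calls are made one after another and are not nested.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compress}]
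The matrix $x^{(0)}$ is the identity. If $e_\ell=(u',v')$, then
\[
x^{(\ell)}_{(u,v)}=x^{(\ell-1)}_{(u,v)}\vee\bigl(x^{(\ell-1)}_{(u,u')}\wedge x^{(\ell-1)}_{(v',v)}\bigr).
\]
Thus a description of $x^{(\ell-1)}$ gives access to $x^{(\ell)}$. For $\ell=1,\ldots,m$, apply Lemma \ref{lem:describe} with this access. If it decides the instance, stop. Otherwise, keep the new description and erase the old one. At the end, output $x^{(m)}_{(s,t)}$.

At most two descriptions are present at any time. Decoding a description never refers to an earlier one, so all $m\le N^2$ stages obey the same polynomial time bound.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Short Lists from Sparsifying Reductions}\label{sec:lists}

It remains to obtain a list procedure from a reduction.

\begin{proposition}\label{prop:lists}
Each of the three kinds of reductions in Theorem \ref{thm:main} yields a list procedure.
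\end{proposition}

We first derive the main results from this proposition.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Propositions \ref{prop:compress} and \ref{prop:lists}. For large graphs, padding to a power of two at most doubles the number of vertices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
A reduction using space $O(n^{\sigma})$ with $\sigma>0$ gives an algorithm for $\dstcon$, and hence for $\sat_3$, with space exponent at most $C\sigma$. Since $C\le30/\varepsilon$, we obtain $\delta_3\le30\sigma/\varepsilon$. This proves (1) and the forward direction of (2). The forward direction and the last sentence of (3) follow from Theorem \ref{thm:main} and the NL-completeness of $\dstcon$.

For the converses, recall that 2SAT reduces in logarithmic space to $\sat_3$ on $O(n^2)$ variables. If $\delta_3=0$, then 2SAT is therefore solvable in polynomial time and space $O(n^{\sigma})$ for every $\sigma>0$. If $\mathrm{NL}\subseteq\mathrm{SC}$, it is solvable in polynomial time and polylogarithmic space.

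Such an algorithm is a conservative reduction that makes no query. It also gives a reduction that outputs only the empty clause on unsatisfiable inputs, and the empty formula on satisfiable ones. This reduction is monotone, and it is deductive by the completeness of resolution.
\end{proof}

The next three subsections prove Proposition \ref{prop:lists}. In the first two, the hint is empty and each matrix $\Lambda=\Lambda_d$ is treated separately. There we write $s_0$ and $t_0$ for the entry and exit of the lock, and we put
\[
z^*=\Lambda x,\qquad \phi_T=\Phi_n(\Lock(\Lambda,T),s_0,t_0).
\]
By Lemma \ref{lem:lock}, $\phi_T$ is unsatisfiable iff $z^*\in T$.

\subsection{Monotone Reductions}

Let $f$ be a monotone reduction. Enumerate $\F^a$ lexicographically as $z_1,\ldots,z_{2^a}$, and let $T_r=\{z_1,\ldots,z_r\}$ for $0\le r\le2^a$. Define
\[
L=\{z_r: f(\phi_{T_r})\neq f(\phi_{T_{r-1}})\},
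\]
where the outputs are compared as sets of clauses. Satisfiability changes when $z^*$ is inserted, so $z^*\in L$. The outputs form an increasing chain of sets of size $O(M)$, so $|L|=O(M)$. Membership in $L$ is decidable without $x$, in polynomial time and space $O(S(n))$, by recomputing and comparing the two outputs.

\subsection{Deductive Reductions}

Let $f$ be a deductive reduction. A derived clause may bypass the table altogether, so we cannot simply list the table edges in the output. Instead, we compare the outputs for many tables.

Padding clauses take part in no resolution step, and we ignore them. By induction on derivations, every other clause of $f(\phi_T)$ has one of the forms
\[
\overline u\vee v,\qquad v,\qquad \overline u,\qquad\text{the empty clause}.
\]
Moreover, its \emph{pair}, defined respectively as $(u,v)$, $(s_0,v)$, $(u,t_0)$, or $(s_0,t_0)$, is joined by a path in $\Lock(\Lambda,T)$.

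The \emph{row side} of the lock consists of the entry tree and the row checkers. Label a vertex on this side by $*$ if it belongs to the tree, and otherwise by the index $i$ of its checker. Define the \emph{column side} and its labels in the same way. A clause is \emph{crossing} if its pair $(u,v)$ has $u$ on the row side and $v$ on the column side. Its \emph{type} is then the pair of labels of $u$ and $v$. Types can be computed without $x$.

Put $i^*=\row(z^*)$ and $j^*=\col(z^*)$.

\begin{lemma}\label{lem:type}
\begin{enumerate}
\item If $f(\phi_T)$ has a crossing clause of type $(i,j)$, then $T$ contains a table edge from row $i$ to column $j$. Here a $*$ in the first position is read as $i^*$, and a $*$ in the second position as $j^*$.
\item If $z^*\in T$, then $f(\phi_T)$ has a crossing clause whose type is in $\{i^*,*\}\times\{j^*,*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A path joining the pair uses exactly one table edge. From a vertex labeled $i\ne *$, the only reachable row vertex is $r_i$. From a tree vertex, the path must cross an entire row checker, and only the checker for $i^*$ is open. The column side is symmetric.

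(2) Set true exactly the vertices reachable from $s_0$ in $\Lock(\Lambda,T-\{z^*\})$. This makes $s_0$ true, makes $t_0$ false, and satisfies the padding clauses. Since $f(\phi_T)$ is unsatisfiable, one of its clauses is falsified. The pair $(u,v)$ of this clause has $u$ true and $v$ false. There is a path from $u$ to $v$ in $\Lock(\Lambda,T)$, and it must use the edge $z^*$. So the clause is crossing, and its type is as claimed.
\end{proof}

For a $3\times a$ Toeplitz matrix $g$ and $z\in\F^a$, let $T(g,z)=\{z':gz'=gz\}$. Say that $g$ \emph{supports} $z$ if $f(\phi_{T(g,z)})$ has a crossing clause with type in $\{\row(z),*\}\times\{\col(z),*\}$. Let $L$ be the set of all $z$ supported by every $g$. There are $2^{a+2}=N^{O(1)}$ matrices $g$, so membership in $L$ is decidable without $x$ in polynomial time and space $O(S(n))$. Lemma \ref{lem:type}(2) gives $z^*\in L$.

To bound $|L|$, consider $z\in L$ with $\row(z)\neq i^*$ and $\col(z)\ne j^*$. Suppose that $g$ supports $z$ through a type containing $*$. By Lemma \ref{lem:type}(1), $T(g,z)$ then contains a table edge whose row and column are
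\[
(i^*,\col(z)),\qquad(\row(z),j^*),\qquad\text{or}\qquad(i^*,j^*).
\]
These specify at most three elements of $\F^a$. None equals $z$, and none depends on $g$. By Lemma \ref{lem:hash}, this situation arises for at most $3/8$ of the matrices $g$. So at least $5/8$ of them support $z$ through the type $(\row(z),\col(z))$.

For a fixed $g$, there are at most eight different tables $T(g,z)$. Their outputs contain $O(M)$ clauses in total, and a type without $*$ determines at most one $z$. Averaging over $g$ shows that there are $O(M)$ elements $z$ of the kind considered. Every remaining element has row $i^*$ or column $j^*$, and there are at most $2^{b'+1}=O(M)$ of those. Hence $|L|=O(M)$.

\subsection{Conservative Reductions}

An adaptive reduction may learn the keys from its oracle and store some of them. This is the reason for allowing hints. We will arrange that the reduction either writes down a short list for every key in a single query, or asks only queries that we can answer ourselves. The following lemma handles the assumptions in those queries.

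\begin{lemma}\label{lem:assume}
Let $\phi'=\Phi_n(G',s,t)$, and let $\alpha$ consist of unit clauses and at most $S(n)$ two-literal clauses. Given access to reachability in $G'$, one can decide the satisfiability of $\phi'\wedge\alpha$ in polynomial time and space $O(S(n)\log n)$.
\end{lemma}

\begin{proof}
Call a vertex \emph{forced true} if it is reachable from a variable with a positive unit clause in $\phi'\wedge\alpha$. Call it \emph{forced false} if it reaches a variable with a negative unit clause. If some vertex is forced both ways, the formula is unsatisfiable.

Otherwise, let $U$ be the set of variables in the two-literal clauses of $\alpha$. Let $\theta$ be the formula on $U$ consisting of those clauses, the unit clauses expressing the forced values, and $\overline u\vee v$ for all $u,v\in U$ with $u\leadsto v$. Every solution of $\phi'\wedge\alpha$ satisfies $\theta$.

Conversely, take a solution of $\theta$. Set true exactly the vertices that are forced true or are reachable from a true member of $U$. This set is closed under edges and agrees with the solution on $U$. It contains every variable with a positive unit clause and none with a negative one. It therefore satisfies $\phi'\wedge\alpha$.

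Finally, $|U|\le2S(n)$. We can store $U$ and solve $\theta$ by graph search within the stated bounds, recomputing its clauses when needed.
\end{proof}

Let $R$ be a conservative reduction. A \emph{guard} is the series connection of
\[
\Lock(\Lambda_1,\F^a),\ \ldots,\ \Lock(\Lambda_D,\F^a).
\]
Let $G$ be obtained by replacing every edge of $H$ with a fresh guard, and put $\phi=\Phi_n(G,s,t)$. The graph $G$ has at most $N^4$ locks, and the vertices of $H$ have degree at most $4N$ in it. Thus $\phi$ is an instance of $\sat_{n^{\kappa}}$. All guards are open, so $\phi$ is unsatisfiable iff $s\leadsto t$ in $H$.

\smallskip\noindent\emph{The finder.}
Simulate $R$ on $\phi$. Keep a copy $\gamma$ of its configuration immediately after the latest oracle answer, or of its initial configuration if there has been no query. The query tape is blank at that moment, so $\gamma$ has $O(S(n))$ bits. The next query $(\psi,\alpha)$ can be regenerated from $\gamma$ and $\phi$ as often as needed, without an oracle.

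When $R$ makes this query, use $x$ to compute the keys, and distinguish two cases.
\begin{enumerate}
\item For some edge $e$ of $H$, the subformula $\psi$ contains the key edges of all $D$ locks in the guard of $e$. Output the hint $(\gamma,e)$ and stop.

\item There is no such edge. Let $G'$ be obtained from $G$ by deleting those key edges whose clauses are absent from $\psi$, and let $\psi'=\Phi_n(G',s,t)$. Then $\psi\subseteq\psi'\subseteq\phi$.

Every guard of $G'$ is closed, so the open skeleton of $H$ has no edges. By Lemmas \ref{lem:subst} and \ref{lem:lock}, $G'$ is transparent, given access to the query. Use Lemma \ref{lem:assume} to decide whether $\psi'\wedge\alpha$ is satisfiable. Give this answer to $R$ and continue.
\end{enumerate}
Every answer supplied is permitted by Definition \ref{def:kinds}(3). Hence $R$ respects its bounds. If it halts, its output tells us correctly whether $s\leadsto t$ in $H$.

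\smallskip\noindent\emph{The tester.}
Given $(\gamma,e)$, regenerate $\psi$. Let $L_d$ be the set of table edges of the $d$th lock in the guard of $e$ whose clauses occur in $\psi$. This uses neither $x$ nor an oracle. By the condition in case (1), $\Lambda_dx\in L_d$, and $|L_d|\le|\psi|=O(M)$.

Both algorithms run in polynomial time and space $O(S(n)\log N)$. This completes the proof of Proposition \ref{prop:lists}. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Unconditional Bound for Constant-Depth Reductions}

For constant-depth circuits, parity already suffices to hide the key. We use the switching lemma \cite{Has86} in its decision-tree form. Consider a DNF or CNF of width at most $c$, and a random restriction that leaves each variable free independently with probability $p$ and otherwise sets it uniformly. The restricted function requires decision-tree depth greater than $c$ with probability at most $(O(pc))^c$.

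\begin{lemma}\label{lem:switch}
For all positive integers $d,e$ and every $\eta>0$, there is a constant $c$ with the following property. After a random restriction with $p=n^{-\eta}$, all outputs of a depth-$d$ circuit of size at most $n^e$ have decision trees of depth at most $c$, with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
Perform the restriction in $d$ steps, each with $p=n^{-\eta/d}$, and treat one layer of gates in each step. An AND or OR of decision trees of depth at most $c$ is a CNF or DNF of width at most $c$. So each gate fails with probability $O(n^{-c\eta/d})$. Choose $c\ge d(e+1)/\eta$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac0}]
We choose the parameters afresh. Put
\[
\eta=\varepsilon/5,\qquad b=\lfloor(1-2\eta)\log n\rfloor,\qquad b'=\lfloor(\kappa-2\eta)\log n\rfloor,\qquad a=b+b'.
\]
Let $x\in\F^K$ consist of $a$ blocks of $\lceil n^{\eta}\rceil$ bits each, and let $\Lambda x\in\F^a$ be the vector of block parities.

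Build $\Lock(\Lambda,T)$ as in Section \ref{sec:locks}, with one change. Each $\Pos_q$ is now a path of two edges whose first edge is present iff $x_q=1$. Each $\Neg_q$ is such a path whose first edge is present iff $x_q=0$. The lock has $O(2^bbK)=o(n)$ vertices and degree at most $2^{b'}+6$. For large $n$, its formula $\phi_{T,x}$ is thus an $n$-variable instance of $\sat_{n^{\kappa}}$, and
\begin{equation}\label{eq:index}
\phi_{T,x}\text{ is unsatisfiable}\iff\Lambda x\in T.
\end{equation}
For fixed $T$, every bit of the characteristic vector of $\phi_{T,x}$ is a constant or a literal of $x$. Hence the functions $F_T(x)=f_n(\phi_{T,x})$ have circuits of constant depth and polynomial size, with bounds independent of $T$.

Restrict $x$ at random with $p=n^{-\eta/2}$. The probability that some block retains no free variable is at most $a\exp(-n^{\eta/2})$. By Lemma \ref{lem:switch} and averaging, there are a constant $c$ and a single restriction with two properties. First, every block retains a free variable. Second, for at least half of the $2^{2^a}$ tables $T$, all outputs of $F_T$ have decision-tree depth at most $c$. Call these tables \emph{good}.

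Fix further variables so that exactly one is free in each block. We obtain an $a$-dimensional subcube $Q$, which $\Lambda$ maps bijectively onto $\F^a$. By (\ref{eq:index}), the values of $F_T$ on $Q$ determine $T$.

For good $T$, every output bit of $F_T$ is a polynomial over $\F$ of degree at most $c$ in the free variables. Such a polynomial is determined by its values at the points with at most $c$ free variables set to one. There are at most $(a+1)^c$ of these points. Therefore, a good table is determined by at most $(a+1)^c$ values of $f_n$.

Let $V$ be the number of values that $f_n$ takes on the instances in question. We have shown that $V^{(a+1)^c}\ge2^{2^a-1}$. Since $2^a\ge n^{1+\kappa-4\eta}/4$, it follows for large $n$ that
\[
\log V\ \ge\ \frac{2^a-1}{(a+1)^c}\ \ge\ n^{1+\kappa-\varepsilon}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks and Open Questions}

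Under LSH, a short reduction from $(\sat,m_{vbl})$ to $(\sat,m_{cls})$ cannot be deductive, monotone, or conservative. Unconditionally, it cannot be an $\AC$ many-one reduction. All formulas in our proofs have the form $\Phi_n(G,s,t)$, so the bounds also apply to directed connectivity. For example, under LSH, no polynomial-time, $n^{o(1)}$-space algorithm can select $O(n^{2-\varepsilon})$ edges of a given digraph so that $s$-$t$ connectivity is preserved. Four questions remain.

\begin{enumerate}
\item Does LSH exclude \emph{every} short many-one reduction from $(\sat,m_{vbl})$ to $(\sat,m_{cls})$? By Proposition \ref{prop:compress}, it would suffice to extract a list procedure from an arbitrary reduction.

\item Can conservative reductions be replaced by machines that require the exact answer for $\psi\wedge\alpha$? Our simulation restores the omitted edges inside the copies of $H_\ell$, because it knows reachability in $H_\ell$ but not in its subgraphs.

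\item We have not optimized the constant $30$, and Corollary \ref{cor:main}(1) says nothing about $\sigma\ge\varepsilon/30$. How far can this range be extended? For log-space reductions, can the conclusion $\mathrm{NL}\subseteq\mathrm{SC}^2$ be strengthened to $\mathrm{L}=\mathrm{NL}$?

\item Does Theorem \ref{thm:ac0} hold for circuits with parity gates? These can compute linear sketches of the table, and random restrictions do not simplify them.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
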